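\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Provable Continual Learning via Decoding the Fisher Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elastic weight consolidation (EWC) summarizes past tasks by the diagonal of the Fisher matrix, which for the squared loss is the Jacobian outer product. The diagonal approximates this matrix poorly, and the usual remedy is to store more, for example a sketch of the Jacobian. We show that for wide ReLU networks nothing more needs to be stored, because the diagonal determines the full matrix. At any depth, and simultaneously for all data sets, all $p^2$ entries can be recovered from the $p$ diagonal ones with a Frobenius error that decays polynomially in the width. Regularizing with the recovered matrix gives an algorithm that keeps the same state as online EWC and reproduces the predictions of joint training. The width required is independent of the number of tasks and of the number of examples. In contrast, there are two tasks for a two-layer network on which this algorithm succeeds and every diagonal penalty fails.
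\end{abstract}

\section{Introduction}

A neural network that is trained on one task after another tends to forget the earlier tasks. Regularization based methods counter this with a quadratic penalty that stands in for the loss on past data. For the squared loss, the natural penalty matrix is the outer product $J^\top J$ of the Jacobian of the predictions on that data. A network with $p$ parameters has a $p\times p$ outer product, which is too large to store. Elastic weight consolidation (EWC)~\cite{Kir17} and its online version~\cite{Sch18} therefore keep only the diagonal.

Heckel~\cite{Hec22} asked when such methods work and how much memory they need. He showed that EWC, which stores $2p$ numbers, can fail. He also showed that regularization with a sketched Jacobian (RSJ), which stores $p(1+Ts)$ numbers for $T$ tasks and sketch size $s$, succeeds on two tasks for linear models and for infinitely wide two-layer networks. He suggested that a large memory may be the price of a general guarantee. For linear models this is supported by lower bounds~\cite{DKS19,LWB25,Xu26}.

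In this paper we show that wide networks behave differently. Their Jacobian outer product is far from diagonal, but it is a stable \emph{function} of its diagonal. Each diagonal entry measures the input distribution through one random neuron, and a wide layer takes enough such measurements to pin down all interactions between all weights.

We prove the following.
\begin{itemize}
\item \textbf{The diagonal determines the matrix} (Theorem~\ref{thm:diag}). Consider a random ReLU network of any fixed depth, with width $k$ and input dimension $d$. Any two data sets with the same diagonal have normalized outer products within Frobenius distance $\tilde O((d/k)^{1/4})$. For two-layer networks the distance is $\tilde O((d/k)^{1/2})$, and the exponent of $k$ is optimal. A version for two-layer networks holds outside the neural tangent kernel (NTK) regime (Proposition~\ref{prop:trained}).

\item \textbf{The state of EWC suffices for continual learning} (Theorem~\ref{thm:main}). This is our main result. If the stored diagonal is decoded before it is used as a penalty, then sequential training matches joint training, both with weight decay, at every input. This holds for the nonlinear network at finite width, for arbitrary labels, and for any number and order of tasks. For fixed accuracy and weight decay, decoding takes polynomial time.

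\item \textbf{The diagonal is a sketched Jacobian} (Theorem~\ref{thm:sketch}). With two or more hidden layers, one block of the diagonal, reshaped into a matrix, equals a sketch of a Jacobian. For targets in the NTK function space this gives a second algorithm that is polynomial in all parameters and whose error does not depend on $d$.

\item \textbf{No diagonal penalty achieves this} (Theorem~\ref{thm:neg}). For two-layer networks there are two tasks on which every choice of importance weights has constant error, while the error of decoding tends to zero.
\end{itemize}

\subsection{Related work}

Penalties that keep more than the diagonal include Kronecker factorizations~\cite{RBB18} and sketches~\cite{Li21,Hec22}. Guarantees for orthogonal gradient descent in the NTK regime rely on stored gradients or their principal directions~\cite{BDS20,Doa21}. Quadratic penalties for linear regression are analyzed in~\cite{Zha24,LWB25}, and the latter paper proves a trade-off between the rank of the penalty and the risk. Memory lower bounds are known for streaming regression~\cite{DKS19}, for PAC continual learning~\cite{CPP22}, and for low-rank updates of linear models~\cite{Xu26}. The last paper also gives linear problems with equal diagonals that require different updates. These bounds do not conflict with our results, which use the structure of a wide nonlinear layer.

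Closest in spirit is the work of de Haan et al.~\cite{dH26}, who find that the dynamics of a controlled network implicitly approximate the full Fisher matrix while only diagonal information is stored. Inputs have also been synthesized heuristically from stored batch normalization statistics~\cite{Yin20}. To our knowledge, no earlier result recovers the Fisher matrix from its diagonal with vanishing error on all data sets, or shows that the state of EWC suffices to match joint training.

We build on three known ideas. Decoding a distribution from averaged random features is the principle of compressive statistical learning~\cite{Gri21}. Loo et al.~\cite{Loo24} view the weights of an infinitely wide network as a kernel embedding of its training set. Chen and Xu~\cite{CX21} show that the Taylor coefficients of the ReLU NTK are $O(n^{-3/2})$ at every depth. Our observation is that the diagonal is such an embedding, and that its kernel dominates the \emph{square} of the NTK with a constant that does not depend on the dimension.

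\section{Problem statement}

Tasks $t=1,2,\ldots$ arrive in sequence. Task $t$ consists of $n_t\ge1$ examples $(x_{t,i},y_{t,i})$, with inputs on the unit sphere $\Sph\subset\R^d$, $d\ge2$, and labels in $[-1,1]$. We write $N_t=n_1+\dots+n_t$, and $\mu_t$ for the empirical distribution of the first $N_t$ inputs. After each task the learner should predict as if it had been trained on all $N_t$ examples, without being told which task a test input belongs to. As in~\cite{Hec22}, memory means the numbers carried from one task to the next. The random initialization does not depend on the data and is not counted.

The network has $L\ge1$ hidden layers of width $k\ge3$:
\[
h^0=\tfrac1{\sqrt2}(x,1),\qquad g^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\sqrt{2/k}\,\relu(g^\ell),\qquad \ell=1,\dots,L.
\]
Here $W^\ell=W_0^\ell+\Delta^\ell$, and $W_0^\ell$ has iid standard Gaussian entries. All hidden layers are trained, and the parameter is $\theta=(\Delta^1,\dots,\Delta^L)\in\R^p$. The output weights $v\in\{\pm1\}^k$ are uniformly random and fixed. We subtract the initial output, so that
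\[
f_\theta(x)=\ip{v}{h^L_\theta(x)-h^L_0(x)}.
\]
The case $L=1$ is essentially the two-layer network of~\cite{Hec22}, with a bias.

Let $s^\ell=1\{g^\ell>0\}$ and let $\circ$ denote the entrywise product. Backpropagation computes
\[
\beta^L=v,\qquad b^\ell=\sqrt{2/k}\;s^\ell\circ\beta^\ell,\qquad \beta^{\ell-1}=(W^\ell)^\top b^\ell .
\]
The gradient $\psi_\theta(x)\in\R^p$ consists of the blocks $b^\ell(h^{\ell-1})^\top$. We write $\psi=\psi_0$. All distributions of inputs in this paper are finitely supported. The Jacobian outer product of a distribution $\mu$ is
\[
F(\mu)=\int\psi(x)\psi(x)^\top d\mu(x)\in\R^{p\times p}.
\]
This is the Fisher matrix for a Gaussian likelihood.

The squared gradient with respect to $W^L_{rj}$ is $\frac2k s^L_r(h^{L-1}_j)^2$. Summing over $j$ and multiplying by $\sqrt{k/2}$ gives entry $r$ of
\[
a_\theta(x)=\sqrt{2/k}\;\norm{h^{L-1}_\theta(x)}^2\,s^L_\theta(x)\in\R^k.
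\]
We write $a=a_0$ and $a(\mu)=\int a\,d\mu$. Thus $a(\mu)$ consists of $k$ rescaled sums of diagonal entries of $F(\mu)$.

Throughout, $C$ and $c$ are sufficiently large and sufficiently small positive constants that depend only on $L$ and may change from line to line. The symbol $\norm{\cdot}$ is the Euclidean or operator norm, and
\[
\eta=\sqrt{d/k}\,\log k .
\]

\section{A regularization based algorithm with the memory of EWC}
\label{sec:alg}

Online EWC stores the current parameter $\theta_t$ and the running sum
\[
D_t=D_{t-1}+\diag(J_t^\top J_t),\qquad D_0=0,
\]
where $J_t$ has rows $\psi_{\theta_t}(x_{t,i})$. Our algorithm, \emph{decoded EWC}, stores the same two vectors and the count $N_t$. From these it can read off
\[
\bar a_t=\frac1{N_t}\sum_{\tau\le t}\sum_i a_{\theta_\tau}(x_{\tau,i}).
\]

\paragraph{Decoding.} Given a vector $\bar a$, the decoder picks a finite set $\mathcal C\subset\Sph$ of candidate inputs. It then finds a distribution $\hat\nu$ on $\mathcal C$ that minimizes $\norm{a(\hat\nu)-\bar a}$, which is a convex least-squares problem. We consider two variants.
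\begin{enumerate}
\item[i)] The \emph{exhaustive decoder} uses a fixed $k^{-2}$-net $\net$ of $\Sph$ with $|\net|\le(3k^2)^d$.
\item[ii)] The \emph{fast decoder} has an accuracy parameter $\gamma$. It computes from $\bar a$ a subspace of dimension $O(1/\gamma)$ and uses a $\gamma$-net of the unit sphere of that subspace. Appendix~\ref{app:decoder} gives the details.
\end{enumerate}

\paragraph{Training.} Let $\hat\nu_t$ be decoded from $\bar a_t$, and set $H_t=N_tF(\hat\nu_t)$, $H_0=0$ and $\theta_0=0$. With weight decay $\lambda\in(0,1)$, task $t$ is learned by minimizing
\begin{equation}
\label{eq:loss}
\mathcal L_t(\theta)=\frac12\sum_{i}\big(f_\theta(x_{t,i})-y_{t,i}\big)^2+\frac{\lambda n_t}2\norm\theta^2
+\frac12(\theta-\theta_{t-1})^\top(H_{t-1}+\lambda N_{t-1}I)(\theta-\theta_{t-1}).
\end{equation}
Online EWC with weight decay is the same procedure, with the diagonal matrix built from $D_{t-1}$ in place of $H_{t-1}$.

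The loss~\eqref{eq:loss} is neither convex nor smooth. We let $\theta_t$ be any Clarke stationary point with $\mathcal L_t(\theta_t)\le\mathcal L_t(\theta_{t-1})$, for example a global minimizer. \emph{Joint training} treats all $N_t$ examples as a single first task, and $\theta_t^{\rm joint}$ denotes any of its possible outcomes.

\section{Guarantees for recovering the Jacobian outer product}

The algorithm rests on the following property of wide networks.

\begin{theorem}
\label{thm:diag}
Suppose that $\eta\le c$. With probability at least $1-C/k$ over the initialization, the following hold.
\begin{enumerate}
\item[i)] For all distributions $\mu,\nu$ on $\Sph$,
\[
\norm{F(\mu)-F(\nu)}_F\le C\norm{a(\mu)-a(\nu)}+C\sqrt\eta .
\]
\item[ii)] If $L=1$, then $\sqrt\eta$ can be replaced by $\eta\sqrt{\log k}$.
\item[iii)] If $L=1$ and $d\ge C\log^2k$, then there are $\mu,\nu$ with $\diag F(\mu)=\diag F(\nu)$ and $\norm{F(\mu)-F(\nu)}_F\ge c/\sqrt{k\log k}$.
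\end{enumerate}
\end{theorem}

Both $\norm{F(\mu)}_F$ and $\norm{a(\mu)}$ are of constant order. The theorem therefore says that the diagonal entries of one layer determine the whole matrix, including the blocks between layers, with small relative error. It covers data sets of any size, and data chosen with knowledge of the weights. For $L=1$ the bias is needed. Without it, the uniform distribution on $\{x,-x\}$ has a diagonal that does not reveal the signs of the coordinates of $x$.

The reason behind the theorem is short. Up to finite-width errors, the two squared distances are
\[
\iint\Theta(\ip x{x'})^2\,dm\,dm\qquad\text{and}\qquad\iint\Lambda(\ip x{x'})\,dm\,dm,\qquad m=\mu-\nu,
\]
where $\Theta$ is the NTK and $\Lambda$ is the kernel of the activation pattern of the last hidden layer. The Taylor coefficients of $\Theta$ are at most of order $n^{-3/2}$, and this decay is preserved by squaring. Those of $\Lambda$ are at least of that order. Hence $C\Lambda-\Theta^2$ is a positive semidefinite kernel.

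The phenomenon does not require the Jacobian to stay constant during training. In the next statement every neuron may move by a constant amount, as it does under feature learning. We only require some noise to be added to the trained weights.

\begin{proposition}
\label{prop:trained}
Let $L=1$ and $\eta\le c$. Let $\theta=\Delta+\sigma Z$ with $\sigma>0$. Here $\Delta$ may depend arbitrarily on the initialization and the data and has rows of norm at most $R$, and $Z$ is an independent standard Gaussian matrix. Let $F_\theta(\mu)$ and $a_\theta(\mu)$ be evaluated at $\theta$. With probability at least $1-C/k$, for all $\mu,\nu$,
\[
\norm{F_\theta(\mu)-F_\theta(\nu)}_F\le Ce^{R^2/\sigma^2}\big(\norm{a_\theta(\mu)-a_\theta(\nu)}+\sqrt\eta\big)^{1/4}.
\]
\end{proposition}

The two decoders turn Theorem~\ref{thm:diag} into a reconstruction that tolerates errors in the diagonal.

\begin{proposition}
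\label{prop:decoder}
Suppose that $\eta\le c$. With probability at least $1-C/k$, the following hold for all $\mu$, all $\omega\ge0$ and all $\bar a$ with $\norm{\bar a-a(\mu)}\le\omega$.
\begin{enumerate}
\item[i)] The exhaustive decoder achieves $\norm{F(\hat\nu)-F(\mu)}_F\le C(\sqrt\eta+\omega)$.
\item[ii)] If $\gamma\in(0,1/2)$ and $d^2(\eta+\omega)\le c\gamma$, then the fast decoder achieves $\norm{F(\hat\nu)-F(\mu)}_F\le C\gamma^{1/8}$ with $\mathrm{poly}(k)\,(1/\gamma)^{C/\gamma}$ arithmetic operations.
\end{enumerate}
\end{proposition}

\section{Guarantees for deep networks and any number of tasks}

We now state the main result.

\begin{theorem}
\label{thm:main}
Let $\epsilon,\lambda\in(0,1)$ and $k\ge(Cd/(\epsilon\lambda))^{C_0}$, where $C_0$ is a numerical constant. Run decoded EWC with the fast decoder and $\gamma=c(\epsilon\lambda^{5/2})^8$. With probability at least $1-C/k$ over the initialization, for every sequence of tasks and every $t$,
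\begin{equation}
\label{eq:main}
\sup_{x\in\Sph}\big|f_{\theta_t}(x)-f_{\theta_t^{\rm joint}}(x)\big|\le\epsilon .
\end{equation}
With the exhaustive decoder, the same holds at any width with
\[
\epsilon=C\lambda^{-5/2}\Big(\sqrt\eta+\sqrt{\log k}\,(\lambda^2k)^{-1/6}\Big),
\]
provided this quantity is at most $1$.
\end{theorem}

Since~\eqref{eq:main} holds at every input, the risks of the two predictors differ by at most $\epsilon$ on each individual task, for every test distribution and every $1$-Lipschitz loss. The tasks may conflict, and no condition is placed on a Gram matrix. If the linearized network can fit the labels with a parameter of norm $B\ge1$, then $\lambda=\epsilon/B^2$ gives mean squared training error $O(\epsilon)$.

The guarantee for networks in~\cite[Thm.~2]{Hec22} covers two tasks and two layers at infinite width. Its sketch size must grow with the inverse of the smallest eigenvalue of the Gram matrix. Theorem~\ref{thm:main} covers any number of tasks and any depth with $2p+1$ stored numbers. In fact $p+k+1$ numbers suffice, because only $\bar a_t$ is used.

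The error does not grow with the number of tasks, for two reasons. The matrix $H_t$ is decoded afresh from a running sum, so earlier decoding errors do not enter it. Moreover, an error in $H_{t-1}$ acts only on the step $\theta_t-\theta_{t-1}$, whose length is at most proportional to $n_t/N_t$.

Other uses of $O(p)$ memory, such as a replay buffer, also improve as the network widens, and we do not claim a better trade-off than theirs. The theorem shows that the statistic which EWC already stores is enough.

\subsection{The diagonal as a sketched Jacobian}

The running time of the fast decoder is exponential in a power of $1/(\epsilon\lambda)$. For $L\ge2$ there is a way to use the diagonal that needs only least squares.

Add a bias vector $\vartheta\in\R^k$, initially zero, to the last hidden layer. The gradient with respect to it is $b^L(x)$. Let $x_1,\dots,x_N$ be the inputs of all tasks so far, and let $J_b\in\R^{N\times k}$ have rows $b^L(x_i)$. Let $S\in\R^{k\times N}$ have columns
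\[
q(x_i)=k^{-1/2}\,\relu\big(g^{L-1}(x_i)\big)^2 ,
\]
where the square is entrywise. Let $D_{rj}$ be the diagonal entry that EWC stores for the weight $W^L_{rj}$. In this subsection, everything is evaluated at initialization. We have $D_{rj}=4k^{-3/2}\sum_is_r^L(x_i)q_j(x_i)$, and therefore
\begin{equation}
\label{eq:identity}
(SJ_b)_{jr}=\frac k{\sqrt8}\,v_rD_{rj}.
\end{equation}
So EWC, like RSJ, stores a sketched Jacobian. The sketch has size $k$, and the squared activations of the preceding layer take the place of the Gaussian sketching matrix.

If we also store the running sum $Sy\in\R^k$, then after any task we can solve the convex problem
\begin{equation}
\label{eq:sketchls}
\hat\vartheta\in\arg\min_{\norm\vartheta\le C_1B}\norm{SJ_b\vartheta-Sy}
\end{equation}
and predict with the linearized network $\ip{b^L(x)}{\hat\vartheta}$. Here $C_1$ depends only on $L$.

\begin{theorem}
\label{thm:sketch}
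Let $L\ge2$, let $d$ be arbitrary, and fix inputs $x_1,\dots,x_N$, split into tasks in any way. Suppose that $y_i=f^*(x_i)+z_i$, where $f^*$ has norm at most $B$ in the reproducing kernel Hilbert space of the NTK $\Theta$. Suppose that the $z_i$ have mean zero and variance at most $\sigma^2$, and are independent of each other and of the initialization. Then, with probability at least $1-\delta$,
\[
\frac1N\sum_{i=1}^N\big(\ip{b^L(x_i)}{\hat\vartheta}-f^*(x_i)\big)^2
\le CB^2\left[\Big(\frac{\log k}{\delta k}\Big)^{1/10}+\Big(\frac{\sigma^2}{\delta B^2N}\Big)^{1/6}\right].
\]
\end{theorem}

For arbitrary labels on distinct inputs one may take $\sigma=0$ and $B^2=y^\top K^{-1}y$, where $K$ is the NTK Gram matrix. This is the complexity measure used in~\cite{Hec22}.

\section{Negative results for diagonal penalties}

One might hope that better importance weights would make decoding unnecessary. The next result rules this out for two-layer networks, even if the weights are chosen with knowledge of both tasks.

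\begin{theorem}
\label{thm:neg}
Let $L=1$, $d=\lceil C\log k\rceil$, and let $k$ be sufficiently large. There are two tasks $A$ and $B$ of equal size such that the following hold with probability at least $1-C/k$. Errors are mean squared errors over the examples of both tasks.
\begin{enumerate}
\item[i)] Consider the linearized network $\ip{\psi(x)}\theta$. The parameter $\theta=0$ fits task $A$ exactly, and a parameter of norm at most $C\log k$ fits both tasks exactly. However, for every positive diagonal matrix $\Omega$, the minimizer of the squared loss of task $B$ plus $\theta^\top\Omega\theta$ has error at least $1/52$.
\item[ii)] Consider the network $f_\theta$ with $\lambda=1/\log^3k$. Decoded EWC with the exhaustive decoder has error at most $C/\log k$. If $H_1$ in~\eqref{eq:loss} is replaced by any nonnegative diagonal matrix, the error is at least $1/60$.
\end{enumerate}
\end{theorem}

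In the construction, the inputs of task $A$ surround the input of task $B$. Every weight that affects the new input also affects many old ones. Forgetting can be avoided only by changes that cancel on the old inputs, and a diagonal penalty does not reward cancellation.

\section{Conclusion}

For wide ReLU networks, the diagonal that EWC stores determines the Jacobian outer product, and decoding it gives continual learning with the accuracy of joint training. In this setting a general guarantee does not need more memory than EWC uses.

Our bounds on the width are polynomial but far from practical. It remains open whether the full matrix can be decoded in time polynomial in the inverse accuracy, and whether Theorem~\ref{thm:neg} extends to deeper networks. Theorem~\ref{thm:main} concerns the squared loss and widths at which the network stays close to its linearization. Proposition~\ref{prop:trained} suggests that a guarantee under feature learning may be possible, but we have not proved one.

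\newpage
\appendix

\section{The kernels of the network}

\subsection{Comparison of the limiting kernels}

For standard Gaussians $g,g'$ with correlation $u$, the arc-cosine kernels~\cite{CS09} are
\begin{gather*}
\kappa_0(u)=2\,\PP(g>0,\,g'>0)=1-\tfrac1\pi\arccos u,\\
\kappa_1(u)=2\,\E[\relu(g)\relu(g')],\qquad
\kappa_2(u)=\E[\relu(g)^2\relu(g')^2].
\end{gather*}
They are positive at $0$ and satisfy $\kappa_1'=\kappa_0$, $\kappa_2'=2\kappa_1$ and $\kappa_0(1)=\kappa_1(1)=1$. Moreover,
\[
\kappa_0'(u)=\tfrac1\pi(1-u^2)^{-1/2}=\sum_{m\ge0}c_mu^{2m},\qquad c_m\asymp(m+1)^{-1/2}.
\]
In particular, all three have nonnegative Taylor coefficients. Define
\begin{gather*}
\Sigma_0(u)=\tfrac{1+u}2,\qquad\Sigma_\ell=\kappa_1(\Sigma_{\ell-1}),\qquad\Lambda_\ell=\kappa_0(\Sigma_{\ell-1}),\\
\Theta=\sum_{\ell=1}^L\Sigma_{\ell-1}\prod_{j=\ell}^L\Lambda_j,\qquad\Lambda=\Lambda_L,\qquad Q=\kappa_2(\Sigma_{L-2})\quad(L\ge2).
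\end{gather*}
The kernel $\Theta$ is the NTK~\cite{JGH18}. We write $[G]_n$ for the $n$th Taylor coefficient of $G$. For a signed measure $m$ we write $\norm m_G^2=\iint G(\ip x{x'})\,dm\,dm$. Every $\ip x{x'}^n$ is a positive semidefinite kernel, so inequalities between coefficients carry over to these norms and to Gram matrices.

\begin{lemma}
\label{lem:coef}
For all $n\ge0$, we have $[\Lambda]_n\ge c(n+1)^{-3/2}$ and $[Q]_n\ge c(n+1)^{-7/2}$. The $n$th coefficients of $\Lambda$, $\Theta$, $\Theta^2$ and $Q$ are at most $C(n+1)^{-3/2}$.
\end{lemma}

The upper bound for the NTK is due to~\cite{CX21}, who use singularity analysis. We give a probabilistic proof that also yields the lower bounds.

\begin{proof}
By the chain rule,
\begin{equation}
\label{eq:chain}
\Sigma_\ell'=\tfrac12\prod_{j\le\ell}\Lambda_j,\qquad\Lambda_{\ell+1}'=\kappa_0'(\Sigma_\ell)\,\Sigma_\ell',\qquad Q'=2\Sigma_{L-1}\Sigma_{L-2}'.
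\end{equation}
Hence the square $\Sigma_\ell^2$ is the generating function of a random variable $Z\in\{0,1,\dots\}$ with $\E Z=1$ and $\PP(Z=1)>0$. Let $X_m$ be the sum of $m$ independent copies of $Z$. Then
\[
[\kappa_0'(\Sigma_\ell)]_n=\E\sum_mc_m1\{X_m=n\}.
\]
We claim that this is $\asymp(n+1)^{-1/2}$. The case $n=0$ is clear. For $n\ge1$, let $\tau$ be the first $m$ with $X_m\ge n$.

The walk does not visit $n$ before time $\tau$. Given its path up to $\tau$, the expected number of visits is at most $1/\PP(Z>0)$. So the coefficient is at most $C\,\E\tau^{-1/2}$. By Markov's inequality, $\PP(\tau\le m)=\PP(X_m\ge n)\le m/n$. Thus $\tau$ stochastically dominates the uniform distribution on $\{1,\dots,n\}$, and $\E\tau^{-1/2}\le2n^{-1/2}$.

For the lower bound we use the renewal theorem~\cite[Ch.~XIII]{Fel68}. For aperiodic steps with finite mean, it says that the probability of visiting $n$ tends to a positive limit. This probability is positive for each $n$, so it is at least $c$ for all $n$. Also $\E\tau\le n/\PP(Z>0)$. By Markov's inequality, the walk visits $n$ by time $Cn$ with probability at least $c/2$. This proves the claim.

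Next, for $s\in\{1/2,3/2\}$, splitting the sum at $n/2$ gives
\begin{equation}
\label{eq:conv}
\sum_{j=0}^n(j+1)^{-3/2}(n-j+1)^{-s}\le C(n+1)^{-s}.
\end{equation}
So the series with coefficients $O((n+1)^{-3/2})$ are closed under products. Suppose $\Lambda_1,\dots,\Lambda_\ell$ are of this kind. Then so is $\Sigma_\ell'$, and $\Sigma_\ell'(0)>0$. The claim, \eqref{eq:chain} and~\eqref{eq:conv} give $[\Lambda_{\ell+1}']_n\asymp(n+1)^{-1/2}$. Integrating, we get $[\Lambda_{\ell+1}]_n\asymp(n+1)^{-3/2}$. By induction this holds for every layer.

The upper bounds for $\Sigma_\ell$, $\Theta$, $\Theta^2$ and $Q$ follow from~\eqref{eq:chain} and closure under products. For $L\ge2$, \eqref{eq:chain} gives $[\Sigma_{L-1}]_n\ge c(n+1)^{-5/2}$, and then $[Q]_n\ge c(n+1)^{-7/2}$.
\end{proof}

\subsection{Concentration at finite width}

The next two lemmas are variants of standard NTK estimates. They use the conditioning argument of~\cite{Aro19} and the counting of sign changes of~\cite{ALS19}. We include proofs because we need bounds that are uniform over the sphere. A prime marks a quantity evaluated at $x'$.

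\begin{lemma}
\label{lem:point}
Fix $x,x'\in\Sph$, let $u=\ip x{x'}$, and let $1\le\Gamma\le ck$. At $\theta=0$, with probability at least $1-Ce^{-\Gamma}$, the following hold for all $\ell$ up to additive errors $C\sqrt{\Gamma/k}$:
\[
\norm{h^\ell}\approx1,\qquad\norm{h'^\ell}\approx1,\qquad\angle(h^\ell,h'^\ell)\approx\arccos\Sigma_\ell(u),\qquad\ip{b^\ell}{b'^\ell}\approx\prod_{j\ge\ell}\Lambda_j(u).
\]
Consequently $\ip{\psi(x)}{\psi(x')}\approx\Theta(u)$ and $\ip{a(x)}{a(x')}\approx\Lambda(u)$.
\end{lemma}

\begin{proof}
\emph{Forward pass.} The statements about $h^0$ are exact. Condition on the layers below $\ell$. Let $e,e'$ be the normalized vectors $h^{\ell-1},h'^{\ell-1}$, and let $\alpha$ be their angle. Set $\tilde h=\sqrt{2/k}\,\relu(W^\ell e)$, so that $h^\ell=\norm{h^{\ell-1}}\tilde h$.

The norms $\norm{\tilde h}$, $\norm{\tilde h'}$ and $\norm{\tilde h-\tilde h'}$ are $C/\sqrt k$-Lipschitz functions of $W^\ell$. By Gaussian concentration they are within $C\sqrt{\Gamma/k}$ of their root mean squares. These are $1$, $1$ and
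\[
\sqrt{2-2\kappa_1(\cos\alpha)}=\sqrt2\,\norm{\relu(\ip we)-\relu(\ip w{e'})}_{L^2},
\]
where $w$ is standard Gaussian. The right side is Lipschitz in $\alpha$ by the triangle inequality. All angles are at most $\pi/2$, and in this range the angle between unit vectors is a Lipschitz function of their distance. The statements about $h^\ell$ follow by induction.

The conditional mean of $\frac2k\ip{s^\ell}{s'^\ell}$ is $1-\alpha/\pi$. Hoeffding's inequality therefore gives
\begin{equation}
\label{eq:ss}
\tfrac2k\ip{s^\ell}{s'^\ell}\approx\Lambda_\ell(u).
\end{equation}

\emph{Backward pass.} For $\ell=L$ the statement is~\eqref{eq:ss}. We may assume $\norm{W^j}\le3\sqrt k$ for all $j\ge2$, which fails with probability at most $Le^{-k/2}$. Then all $\norm{b^j}$ are at most $C$, and
\begin{equation}
\label{eq:Mv}
\beta^\ell=Mv,\quad\text{where $\norm M\le C$ and $M$ depends only on $x$ and the hidden weights.}
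\end{equation}

Let $\ell<L$ and condition on $W^1,\dots,W^\ell$. Write $W=W^{\ell+1}$ and $b=b^{\ell+1}$, and let $P$ be the projection onto the span of $h^\ell$ and $h'^\ell$. Let $W^*$ be an independent copy of $W$ and set $\tilde W=W(I-P)+W^*P$. The vectors $b,b'$ depend on $W$ only through $WP$. Hence $\tilde W$ is standard Gaussian and independent of $(b,b')$. We have
\[
\beta^\ell=\tilde W^\top b+P\beta^\ell-P(W^*)^\top b .
\]
The last two terms have norm at most $C\sqrt\Gamma$, by~\eqref{eq:Mv} and Hoeffding's inequality and by a Gaussian tail bound. Dropping them changes $b^\ell$ by at most $C\sqrt{\Gamma/k}$, and the same holds for $x'$. With $\tilde w_r$ the columns of $\tilde W$, Bernstein's inequality gives
\[
\ip{b^\ell}{b'^\ell}\approx\frac2k\sum_rs_r^\ell s_r'^\ell\ip{\tilde w_r}b\ip{\tilde w_r}{b'}\approx\frac2k\ip{s^\ell}{s'^\ell}\ip b{b'}.
\]
The statement follows from~\eqref{eq:ss} by downward induction.
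\end{proof}

For $x\in\Sph$ let $\bar x$ be a nearest point of the net $\net$, and define
\[
\omega(R)=\eta+\sqrt{\log k}\,(R^2/k)^{1/6}.
\]

\begin{lemma}
\label{lem:unif}
Suppose that $\eta\le c$. With probability at least $1-1/k$, the following hold for all $x,x'\in\Sph$ and $0\le R\le c\sqrt k$.
\begin{enumerate}
\item[i)] $|\ip{\psi(x)}{\psi(x')}-\Theta(\ip x{x'})|\le C\eta$ and $|\ip{a(x)}{a(x')}-\Lambda(\ip x{x'})|\le C\eta$.
\item[ii)] If $\norm\theta\le R$, then $\norm{\psi_\theta(x)-\psi(\bar x)}+\norm{a_\theta(x)-a(\bar x)}\le C\omega(R)$. The same holds with $x$ in place of $\bar x$.
\item[iii)] The function $\theta\mapsto f_\theta(x)-\ip{\psi(x)}\theta$ is $C\omega(R)$-Lipschitz on the ball of radius $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=Cd\log k$. A bar marks a quantity evaluated at $\theta=0$ and at a point of $\net$. With probability at least $1-1/k$, Lemma~\ref{lem:point} holds for all pairs in $\net$, all $\norm{W_0^\ell}$ are at most $C\sqrt k$, and for all net points, layers, $\tau>0$ and $I\subset\{1,\dots,k\}$,
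\begin{equation}
\label{eq:spread}
\#\{r:|\bar g_r^\ell|\le\tau\}\le C(k\tau+\Gamma),\qquad\sum_{r\in I}(\bar\beta_r^\ell)^2\le C(|I|\log k+\Gamma).
\end{equation}
For the first bound, the $\bar g^\ell_r$ are conditionally independent Gaussians with variance at least $1/4$. We apply a binomial tail bound at $\tau=1/k,2/k,\dots,1$ and round $\tau$ up. For the second, we apply~\eqref{eq:Mv} and Hoeffding's inequality to a $1/2$-net of the unit vectors on each support $I$. There are at most $(5k)^j$ such vectors with $|I|=j$.

Now compare the network at $(\theta,x)$ with the network at $(0,\bar x)$. Let $R'=R+1/k$. Induction over the layers gives
\[
\norm{g^\ell-\bar g^\ell}\le CR',\qquad\norm{h^\ell-\bar h^\ell}\le CR'/\sqrt k .
\]
If $s_r^\ell\ne\bar s_r^\ell$, then $|\bar g_r^\ell|\le\tau$ or $|g_r^\ell-\bar g_r^\ell|>\tau$. With $\tau=(R'^2/k)^{1/3}$, the number of such $r$ is at most
\[
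C(k\tau+\Gamma+R'^2/\tau^2)\le C\big((kR)^{2/3}+\Gamma\big).
\]
This proves ii) for $a$. By~\eqref{eq:spread}, it also gives $\sqrt{2/k}\,\norm{(s^\ell-\bar s^\ell)\circ\bar\beta^\ell}\le C\omega(R)$. We have $\beta^L=\bar\beta^L$ and
\[
\beta^\ell-\bar\beta^\ell=(W^{\ell+1})^\top(b^{\ell+1}-\bar b^{\ell+1})+(\Delta^{\ell+1})^\top\bar b^{\ell+1}.
\]
Downward induction gives $\norm{b^\ell-\bar b^\ell}\le C\omega(R)$, which proves ii) for $\psi$. The case $R=0$ lets us replace $\bar x$ by $x$. It also extends Lemma~\ref{lem:point} from $\net$ to $\Sph$, which proves i).

Finally, no $h^\ell$ vanishes on the ball. So for fixed $x$ and almost every $\theta$, no pre-activation is zero and $\psi_\theta(x)$ is the gradient of the locally Lipschitz function $f_\theta(x)$. Thus ii) implies iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:diag} and Proposition~\ref{prop:trained}}

Throughout, $m=\mu-\nu$, and $F$ and $a$ are extended linearly to signed measures.

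\subsection{Proof of Theorem~\ref{thm:diag}, part i}

The total variation of $m$ is at most $2$. Lemma~\ref{lem:unif}\,i), Lemma~\ref{lem:coef} and Lemma~\ref{lem:unif}\,i) again give
\[
\norm{F(m)}_F^2=\iint\ip{\psi(x)}{\psi(x')}^2\,dm\,dm\le\norm m_{\Theta^2}^2+C\eta\le C\norm m_\Lambda^2+C\eta\le C\norm{a(m)}^2+C\eta .
\]

\subsection{Proof of Theorem~\ref{thm:diag}, part ii}

We use sampling at several scales, in the manner of~\cite{HR16}.

\begin{lemma}
\label{lem:rip}
Let $w_1,\dots,w_n$ be iid with law $P$ and empirical law $\hat P$, where $k/3\le n\le k$. Let $\varphi(w,x)$ be vectors of norm at most $1$, and set $Y_m(w)=\norm{\int\varphi(w,x)\,dm(x)}$. With probability at least $1-k^{-3}$, for all $\mu,\nu$ supported on $\net$, each of $\E_PY_m^2$ and $\E_{\hat P}Y_m^2$ is at most $C$ times the other plus $C\eta^2\log k$.
\end{lemma}

\begin{proof}
Let $\tau$ range over the powers of two in $[k^{-1/2},1]$, and let $M=\lceil C\tau^{-2}\log k\rceil$. There are at most $|\net|^{2M}$ differences $m'$ of two empirical measures of $M$ net points. We apply Chernoff's inequality and a union bound over $\tau$ and $m'$. With the stated probability, each of $P(Y_{m'}>3\tau/4)$ and $\hat P(Y_{m'}>3\tau/4)$ is at most twice the other plus $CMd\log k/k\le C\eta^2/\tau^2$.

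Given $m$, form $m'$ by drawing $M$ points from each of $\mu$ and $\nu$. For every $w$, the bounded differences inequality shows that $|Y_m(w)-Y_{m'}(w)|>\tau/4$ has probability at most $1/(2k)$. So for some outcome $m'$, the set of such $w$ has mass at most $1/k$ under $P+\hat P$. It follows that
\[
P(Y_m>\tau)\le2\hat P(Y_m>\tau/2)+C\eta^2/\tau^2,
\]
and likewise with $P$ and $\hat P$ exchanged. For $Y\in[0,2]$ we have
\[
Y^2\le\frac4k+4\sum_\tau\tau^21\{Y>\tau\},\qquad\sum_\tau\tau^21\{Y>\tau/2\}\le6Y^2 .
\]
Summing over the $O(\log k)$ scales proves the lemma.
\end{proof}

By Lemma~\ref{lem:unif}\,ii), moving every point to the net changes $F$ and $a$ by at most $C\eta$. So we may assume that $m$ is supported on $\net$. Let $w_r$ be the rows of $W_0^1$, let $s_w(x)=1\{\ip w{h^0(x)}>0\}$, and define
\begin{equation}
\label{eq:Y}
Y(w)=\Big|\int s_w\,dm\Big|,\qquad V(w,w')=\Big\lVert\int s_ws_{w'}\,h^0(h^0)^\top dm\Big\rVert_F .
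\end{equation}
For independent standard Gaussian $w,w'$ we have $2\,\E Y^2=\norm m_\Lambda^2$ and $4\,\E V^2=\norm m_{\Theta^2}^2$. Moreover,
\[
\norm{a(m)}^2=\frac2k\sum_rY(w_r)^2,\qquad\norm{F(m)}_F^2=\frac4{k^2}\sum_{r,r'}V(w_r,w_{r'})^2 .
\]
The terms with $r=r'$ contribute at most $16/k$. The remaining unordered pairs split into at most $k$ matchings, each consisting of $\lfloor k/2\rfloor$ independent pairs. We apply Lemma~\ref{lem:rip} to each matching, then Lemma~\ref{lem:coef}, and then Lemma~\ref{lem:rip} to $Y$. This gives
\[
\norm{F(m)}_F^2\le C\norm m_{\Theta^2}^2+C\eta^2\log k\le C\norm{a(m)}^2+C\eta^2\log k .
\]

\subsection{Proof of Theorem~\ref{thm:diag}, part iii}

Fix $N=k+2$ points in $\{\pm d^{-1/2}\}^d$ whose Gram matrix $U$ has off-diagonal entries of magnitude at most $1/2$ and satisfies $\norm U\le Ck/d$. Random signs have both properties with positive probability.

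On these points $(h_j^0)^2$ is constant for each $j$. So the $k$ equations $\int s_{w_r}\,dm=0$ imply $\diag F(m)=0$. Together with $\int dm=0$ they have a nonzero solution. We scale it to have $\ell_1$-norm $2$, so that it is a difference of two distributions.

Let $G$ be the Gram matrix of the gradients at these points, and let $s_r\in\{0,1\}^N$ be the activation pattern of neuron $r$. Then
\[
G=\frac1k\sum_r(s_rs_r^\top)\circ(\mathbf 1\mathbf 1^\top+U)\succeq\frac1k\sum_r(s_rs_r^\top)\circ U .
\]
The summands on the right, including the factor $1/k$, are independent, positive semidefinite, and of norm at most $C/d$. Their sum has mean $\frac12\sum_n[\Lambda]_nU^{\circ(n+1)}$. Diagonal dominance gives $U^{\circ n}\succeq I/2$ for $n\ge\log_2(2N)$. By Lemma~\ref{lem:coef}, the mean is therefore at least $cI/\sqrt{\log k}$.

We use the matrix Chernoff bound~\cite{Tro12}. If such summands have norm at most $b$ and their sum has mean at least $\alpha I$, then the sum is at least $\alpha I/2$ except with probability $Ne^{-\alpha/(8b)}$. Thus $G\succeq cI/\sqrt{\log k}$ with probability at least $1-1/k$. Since $G\circ G$ is a principal submatrix of $G\otimes G$,
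\[
\norm{F(m)}_F^2=m^\top(G\circ G)m\ge\frac c{\log k}\sum_im_i^2\ge\frac c{k\log k}.
\]

\subsection{Proof of Proposition~\ref{prop:trained}}

Let $P_0$ and $P_1$ be the averages over $r$ of the Gaussian laws with covariance $\sigma^2I$ and means $w_r$ and $w_r+\Delta_r$, respectively. For a law $P$ let $K_P(x,x')=2\,\E_P[s_w(x)s_w(x')]$.

Intersections of two halfspaces have VC dimension $O(d)$. The VC inequality needs only independence of the samples, and here it gives uniform deviations of at most $C\eta$ with probability at least $1-1/k$. Conditionally on the initialization and on $\Delta$, the kernel $\ip{a_\theta(x)}{a_\theta(x')}$ is therefore uniformly within $C\eta$ of $K_{P_1}$. The empirical kernel of the rows of $W_0^1+\sigma Z$ is within $C\eta$ of $K_{P_0}$ by the same argument. It is also within $C\eta$ of $\Lambda$, because unconditionally these rows are iid isotropic Gaussians. So $|K_{P_0}-\Lambda|\le C\eta$.

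Shifting a Gaussian with covariance $\sigma^2I$ by a vector $z$ gives a likelihood ratio with second moment $e^{\norm z^2/\sigma^2}$. The functions $Y$ and $V$ in~\eqref{eq:Y} are bounded, so the Cauchy--Schwarz and Jensen inequalities give
\[
\E_{P_1\otimes P_1}V^2\le Ce^{R^2/\sigma^2}(\E_{P_0\otimes P_0}V^2)^{1/2},\qquad
\E_{P_0}Y^2\le Ce^{R^2/(2\sigma^2)}(\E_{P_1}Y^2)^{1/2}.
\]
For every law $P$ we have $2\,\E_PY^2=\iint K_P\,dm\,dm$ and $4\,\E_{P\otimes P}V^2=\iint\Sigma_0^2K_P^2\,dm\,dm$. Hence
\[
\norm{F_\theta(m)}_F^2\le Ce^{R^2/\sigma^2}\big(\norm m_{\Theta^2}^2+\eta\big)^{1/2},\qquad
\norm m_\Lambda^2\le Ce^{R^2/(2\sigma^2)}\big(\norm{a_\theta(m)}^2+\eta\big)^{1/2}.
\]
Combining these with $\norm m_{\Theta^2}^2\le C\norm m_\Lambda^2$ proves the proposition.

\section{Proof of Proposition~\ref{prop:decoder}: Analysis of the decoders}
\label{app:decoder}

Suppose some distribution $\nu$ on $\mathcal C$ has $\norm{a(\nu)-a(\mu)}\le\epsilon_1$, and $\hat\nu$ minimizes $\norm{a(\hat\nu)-\bar a}$ up to $\epsilon_2$. Then $\norm{a(\hat\nu)-a(\mu)}\le\epsilon_1+\epsilon_2+2\omega$, and Theorem~\ref{thm:diag} gives
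\begin{equation}
\label{eq:fit}
\norm{F(\hat\nu)-F(\mu)}_F\le C(\epsilon_1+\epsilon_2+\omega+\sqrt\eta).
\end{equation}
For $\mathcal C=\net$, Lemma~\ref{lem:unif}\,ii) gives $\epsilon_1\le C\eta$. This proves part i). The fast decoder has three steps.

\paragraph{Estimating the second moment.} Let $M=\int xx^\top d\mu$. For $\xi$ uniform on $\Sph$, rotation invariance gives
\[
\E\big[\Lambda(\ip\xi x)(\xi\xi^\top-I/d)\big]=\varrho\,(xx^\top-I/d),\qquad
\varrho=\frac d{d-1}\sum_n[\Lambda]_n\,\mathrm{Cov}(u^n,u^2),
\]
where $u=\ip\xi x$. The covariances vanish for odd $n$ and are nonnegative for even $n$. The term $n=2$ shows that $\varrho\ge2[\Lambda]_2/(d(d+2))\ge c/d^2$.

Let $\xi_r$ be the first $d$ coordinates of row $r$ of $W_0^1$, normalized. These points are iid uniform on $\Sph$. By Lemma~\ref{lem:coef} and $|u^n-u'^n|\le\min(2,n|u-u'|)$,
\begin{equation}
\label{eq:holder}
|\Lambda(u)-\Lambda(u')|\le C|u-u'|^{1/2}\qquad\text{for }u,u'\in[-1,1].
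\end{equation}
Apply Hoeffding's inequality to $\Lambda(\ip{\xi_r}x)(\ip{\xi_r}e^2-1/d)$ for $x,e\in\net$, and extend to the sphere using~\eqref{eq:holder}. With probability at least $1-1/k$, replacing the expectation above by the average over the $\xi_r$ changes it by at most $C\eta$ in operator norm, for every $x$.

By Lemma~\ref{lem:unif}\,i), $\ip{a(\xi_r)}{\bar a}$ is within $C(\eta+\omega)$ of $\int\Lambda(\ip{\xi_r}x)\,d\mu(x)$. Therefore
\[
\hat M=\frac Id+\frac1{\varrho k}\sum_r\ip{a(\xi_r)}{\bar a}\Big(\xi_r\xi_r^\top-\frac Id\Big)
\]
satisfies $\norm{\hat M-M}\le Cd^2(\eta+\omega)\le\gamma$.

\paragraph{Choosing the candidates.} Let $\mathcal V$ be spanned by the eigenvectors of $\hat M$ with eigenvalue above $2\gamma$, and let $P$ project onto it. Since $M$ has trace $1$, we have $\dim\mathcal V\le1/\gamma$. On $\mathcal V^\perp$ the quadratic form of $M$ is at most $3\gamma$.

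Let $\mathcal V'$ be spanned by $\mathcal V$ and $\lceil1/\gamma\rceil$ orthonormal vectors $e_j\in\mathcal V^\perp$. Let $\tilde\mu$ be the law of $Px+\norm{x-Px}\,e_j$, where $x\sim\mu$ and $j$ is uniform. If $\mathcal V^\perp$ is too small for this, take $\mathcal V'=\R^d$ and $\tilde\mu=\mu$. In both cases $\dim\mathcal V'\le2\lceil1/\gamma\rceil$. We let $\mathcal C$ be a $\gamma$-net of the unit sphere of $\mathcal V'$ obtained from a grid, so that $|\mathcal C|\le(1/\gamma)^{C/\gamma}$.

Under $\mu$ and $\tilde\mu$, the vector $Px$ has the same law, and the second moment on $\mathcal V^\perp$ is at most $3\gamma I$. Let $x,x'$ be independent, each drawn from either distribution. Then $\E\ip{x-Px}{x'-Px'}^2\le3\gamma$. By~\eqref{eq:holder}, $\E\Lambda(\ip x{x'})$ is within $C\gamma^{1/4}$ of $\E\Lambda(\ip{Px}{Px'})$, which is the same number in all four cases. Expanding the square gives $\norm{\mu-\tilde\mu}_\Lambda^2\le C\gamma^{1/4}$.

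By~\eqref{eq:holder}, rounding $\tilde\mu$ to $\mathcal C$ moves it by at most $C\sqrt\gamma$ in $\norm\cdot_\Lambda$. Lemma~\ref{lem:unif}\,i) then gives $\epsilon_1\le C\gamma^{1/8}$.

\paragraph{Fitting.} The vectors $a(x)$ have norm at most $C$. So $O(\gamma^{-2})$ Frank--Wolfe steps on $\norm{a(\nu)-\bar a}^2$ achieve $\epsilon_2\le\gamma$, and each step scans $\mathcal C$ once. Part ii) now follows from~\eqref{eq:fit}.

\section{Proof of Theorem~\ref{thm:main}: Guarantees for any number of tasks}

We work on the events of Lemma~\ref{lem:unif} and Proposition~\ref{prop:decoder}, which do not depend on the data. Let $R=C/\lambda$ and $\omega=\omega(R)$. Let $\delta_0\ge\omega$ be a bound on the error of the decoder when its input is within $C\omega$ of $a(\mu)$.

By Proposition~\ref{prop:decoder}, we may take $\delta_0=C(\sqrt\eta+\omega)$ for the exhaustive decoder. For the fast decoder, the assumption on $k$ gives $d^2\omega\le c\gamma$, and we may take $\delta_0=C\gamma^{1/8}$. In both cases it suffices to bound the left side of~\eqref{eq:main} by $C\delta_0\lambda^{-5/2}$, assuming $\delta_0\le c\lambda^{5/2}$. This assumption implies $R\le c\sqrt k$ and $\omega R\le1$. By Lemma~\ref{lem:unif}, $f_\theta(x)$ is $C$-Lipschitz in $\theta$ on the ball of radius $R$.

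Define
\[
G_t=N_t\big(F(\mu_t)+\lambda I\big),\qquad z_t=\sum_{\tau\le t}\sum_iy_{\tau,i}\psi(x_{\tau,i}),\qquad E_t=H_t-N_tF(\mu_t),
\]
all of which are zero for $t=0$. Joint training of the linearized network gives $\theta_t^*=G_t^{-1}z_t$. Comparing its objective with that of $\theta=0$ shows that $\norm{\theta_t^*}\le\lambda^{-1/2}$. We prove by induction that
\begin{equation}
\label{eq:ind}
\norm{G_t\theta_t-z_t}\le C_2N_t\delta_0\lambda^{-3/2}\qquad\text{and}\qquad\norm{\theta_t}\le2\lambda^{-1/2},
\end{equation}
where $C_2$ depends only on $L$. Both bounds hold for $t=0$. Suppose that they hold for all earlier tasks. By Lemma~\ref{lem:unif}\,ii), $\bar a_{t-1}$ is within $C\omega$ of $a(\mu_{t-1})$ when $t\ge2$. Hence $\norm{E_{t-1}}\le N_{t-1}\delta_0$.

\paragraph{Linearizing the stationarity condition.} We have $\frac{\lambda n_t}2\norm{\theta_t}^2\le\mathcal L_t(\theta_t)\le\mathcal L_t(\theta_{t-1})\le Cn_t/\lambda$. Thus $\norm{\theta_t}\le R/2$. By the sum and chain rules for Clarke subgradients,
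\[
\sum_i\big(f_{\theta_t}(x_{t,i})-y_{t,i}\big)\xi_i+\lambda n_t\theta_t+(G_{t-1}+E_{t-1})(\theta_t-\theta_{t-1})=0,
\]
where $\xi_i$ is a subgradient of $\theta\mapsto f_\theta(x_{t,i})$ at $\theta_t$. Lemma~\ref{lem:unif}\,iii) gives $\norm{\xi_i-\psi(x_{t,i})}\le C\omega$ and $|f_{\theta_t}(x)-\ip{\psi(x)}{\theta_t}|\le C\omega R$. Therefore
\begin{equation}
\label{eq:stat}
(G_t-G_{t-1})\theta_t-(z_t-z_{t-1})+(G_{t-1}+E_{t-1})(\theta_t-\theta_{t-1})=\rho_t,\qquad\norm{\rho_t}\le Cn_t\omega R .
\end{equation}

\paragraph{Bounding the step.} Equation~\eqref{eq:stat} can be written as
\[
(G_t+E_{t-1})(\theta_t-\theta_{t-1})=\rho_t+(z_t-z_{t-1})-(G_t-G_{t-1})\theta_{t-1}.
\]
The right side has norm at most $Cn_t\lambda^{-1/2}$. Since $H_{t-1}\succeq0$, we have $G_t+E_{t-1}\succeq\lambda N_tI$. Hence
\[
\norm{\theta_t-\theta_{t-1}}\le C\lambda^{-3/2}\,n_t/N_t .
\]

\paragraph{Summing the errors.} Equation~\eqref{eq:stat} can also be written as
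\[
G_t\theta_t-z_t=(G_{t-1}\theta_{t-1}-z_{t-1})-E_{t-1}(\theta_t-\theta_{t-1})+\rho_t .
\]
The last two terms have norm at most $Cn_t\delta_0\lambda^{-3/2}$, with a constant that does not depend on $C_2$. This proves the first bound in~\eqref{eq:ind}. Since $G_t\succeq\lambda N_tI$, it follows that
\begin{equation}
\label{eq:close}
\norm{\theta_t-\theta_t^*}\le C_2\delta_0\lambda^{-5/2}\le1 .
\end{equation}
This proves the second bound and completes the induction.

Joint training is the first step of the same algorithm on the pooled data. So~\eqref{eq:close} also holds for $\theta_t^{\rm joint}$. The theorem follows from the triangle inequality and the Lipschitz bound on $f_\theta$.

\section{Proof of Theorem~\ref{thm:sketch}: Analysis of the sketched problem}

Let $\Phi=J_b/\sqrt N$ and $\Xi=S^\top/\sqrt N$. Let $f,z\in\R^N$ have entries $f^*(x_i)/\sqrt N$ and $z_i/\sqrt N$. Problem~\eqref{eq:sketchls} minimizes $\norm{\Xi^\top(\Phi\vartheta-f-z)}$. We have to bound $\norm r^2$ for $r=\Phi\hat\vartheta-f$.

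For a kernel $G$, let $T_G$ be the matrix with entries $G(\ip{x_i}{x_j})/N$. The assumption on $f^*$ gives $f=T_\Theta^{1/2}\alpha$ with $\norm\alpha\le B$. By Lemma~\ref{lem:coef}, for every integer $n\ge1$,
\begin{equation}
\label{eq:order}
T_\Theta\preceq C_1^2T_\Lambda,\qquad T_Q\preceq CT_\Lambda,\qquad T_\Lambda\preceq Cn^2T_Q+Cn^{-1/2}I .
\end{equation}
The first inequality defines $C_1$. For the last, we compare coefficients up to degree $n$. The remaining terms of $T_\Lambda$ have trace at most $Cn^{-1/2}$.

\paragraph{Concentration.} Lemma~\ref{lem:point} with $\Gamma=2\log k$ shows that $\ip{b^L(x)}{b^L(x')}$ has mean squared distance at most $C\log k/k$ from $\Lambda(\ip x{x'})$. The same holds for $\ip{q(x)}{q(x')}$ and $Q$. Indeed, given $h=h^{L-2}(x)$ and $h'=h^{L-2}(x')$, this inner product has mean $\norm h^2\norm{h'}^2\kappa_2(\cos\angle(h,h'))$ and variance at most $C\norm h^4\norm{h'}^4/k$. Every fixed moment of $\norm h$ is bounded. So by Cauchy--Schwarz, the exceptional event of Lemma~\ref{lem:point} contributes at most $C/k$.

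We also have $\E\norm{\Xi^\top z}^2\le C\sigma^2/N$. Apply Markov's inequality to this quantity and to the squared Frobenius errors of the two Gram matrices. With probability at least $1-\delta$,
\[
\max\big(\norm{\Phi\Phi^\top-T_\Lambda},\norm{\Xi\Xi^\top-T_Q}\big)\le\eta_1:=C\sqrt{\frac{\log k}{\delta k}},\qquad
\norm{\Xi^\top z}\le\zeta:=\frac{C\sigma}{\sqrt{\delta N}}.
\]
Since $\norm r\le CB$ always holds, we may assume that $\eta_1\le1$ and $\zeta\le B$.

\paragraph{The sketched residual is small.} Let $M=\Phi\Phi^\top+\eta_1I$, so that $M\succeq T_\Lambda$. By~\eqref{eq:order},
\[
\norm{M^{-1/2}f}\le C_1B,\qquad\norm{M^{-1/2}\Phi}\le1,\qquad\norm{M^{-1/2}\Xi}\le C .
\]
Thus $\vartheta^*=\Phi^\top M^{-1}f$ is feasible. It satisfies $f-\Phi\vartheta^*=\eta_1M^{-1}f$, so $\norm{\Xi^\top(f-\Phi\vartheta^*)}\le C\eta_1B$. Optimality of $\hat\vartheta$ gives
\[
\norm{\Xi^\top r}\le C\eta_1B+2\zeta .
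\]

\paragraph{The residual is small.} The bounds above give $\norm{M^{-1/2}r}\le2C_1B$. By Cauchy--Schwarz and the last inequality in~\eqref{eq:order},
\[
\norm r^4\le(r^\top M^{-1}r)(r^\top Mr)\le CB^2\Big(n^2\norm{\Xi^\top r}^2+(n^2\eta_1+n^{-1/2})\norm r^2\Big).
\]
Solving for $\norm r^2$ gives
\[
\norm r^2\le CB^2\big(n\zeta/B+n^2\eta_1+n^{-1/2}\big).
\]
With $n=\lceil\min(\eta_1^{-2/5},(B/\zeta)^{2/3})\rceil$, the right side is at most $CB^2(\eta_1^{1/5}+(\zeta/B)^{1/3})$. This is the claimed bound.

\section{Proof of Theorem~\ref{thm:neg}}

Define $\phi\in(0,\pi/2)$ by $\tan(\phi/2)=1/(6\sqrt{\log k})$. Then $\cos\phi\ge4/5$ and $1-\cos\phi\ge c/\log k$. Task $A$ consists of the $2(d-1)$ inputs
\[
e_1\cos\phi\pm e_j\sin\phi,\qquad j=2,\dots,d,
\]
with label $0$. Task $B$ consists of equally many copies of $e_1$, with label $1$.

By Gaussian tail bounds and Hoeffding's inequality, the following hold with probability at least $1-C/k$. Every row $w$ of $W_0^1$ has $|w_1|\le3\sqrt{\log k}$. Every row has $|w_j|\ge1/2$ for at least half of the indices $j=2,\dots,d$, since each such event has probability above $0.6$. Finally, at least $k/3$ neurons are active at $e_1$.

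Suppose $w$ is active at $e_1$, that is, $w_1+w_{d+1}>0$. If $|w_j|\ge1/2$, then
\[
w_1\cos\phi+|w_j|\sin\phi+w_{d+1}>\sin\phi\,\big(|w_j|-|w_1|\tan(\phi/2)\big)\ge0 .
\]
So every neuron that is active at $e_1$ is active on at least a quarter of task $A$.

\paragraph{Part i.} Let row $r$ of $\theta$ be $\alpha v_r(e_1-e_{d+1}\cos\phi)$. Then
\[
\ip{\psi(x)}\theta=\frac\alpha{\sqrt k}\,(x_1-\cos\phi)\sum_rs^1_r(x).
\]
This vanishes on task $A$, and it equals $1$ at $e_1$ for some $\alpha\le C\log k/\sqrt k$. The resulting parameter has norm at most $C\log k$.

With the penalty $\Omega$, the minimizer is $\theta=\alpha\Omega^{-1}\psi(e_1)$ for some $\alpha>0$. Its predictions are
\[
f(x)=\frac\alpha k\sum_rs^1_r(e_1)\,s^1_r(x)\Big(\frac{x_1}{\Omega_{r,1}}+\frac1{\Omega_{r,d+1}}\Big),
\]
where $\Omega_{r,j}$ is the importance of the weight $W^1_{rj}$. Comparing term by term, the average of $f$ over task $A$ is at least $\frac{\cos\phi}4f(e_1)\ge f(e_1)/5\ge0$. By Jensen's inequality, the error is at least
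\[
\frac12\Big(\frac{f(e_1)^2}{25}+(1-f(e_1))^2\Big)\ge\frac1{52}.
\]

\paragraph{Part ii.} Comparing objectives with the exact fit from part i) shows that the linearized network at $\theta_2^*$ has error at most $C\lambda\log^2k=C/\log k$. By~\eqref{eq:close} and Lemma~\ref{lem:unif}\,iii), the predictions of decoded EWC differ from its predictions by $k^{-1/6}\,\mathrm{polylog}(k)$. This proves the upper bound.

Now let $H_1$ be any nonnegative diagonal matrix. We have $\theta_1=0$, because $\mathcal L_1(\theta_1)\le\mathcal L_1(0)=0$. The derivation of~\eqref{eq:stat} used only that $H_1\succeq0$, so it still applies. It shows that $\theta_2$ is within $C\omega R/\lambda$ of the minimizer of the linearized problem with the positive diagonal penalty $H_1+\lambda N_2I$. By part i), that minimizer has error at least $1/52$. By Lemma~\ref{lem:unif}\,iii), the predictions of $f_{\theta_2}$ differ from its predictions by $k^{-1/6}\,\mathrm{polylog}(k)$. For large $k$, the error is therefore at least $1/60$.

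\end{document}
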